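# The Price of Independence in Differentially Private Synthetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Analysts would like to treat synthetic data as an ordinary random sample. We study how many synthetic records can be treated this way under differential privacy (DP) when nothing is assumed about the population. Take $n$ real records with $d$ attributes in $\{-1,1\}$, a fixed $\epsilon$, and $\delta\le 1/(100n)$. Suppose that an $(\epsilon,\delta)$-DP generator preserves the attribute means of every population, in expectation, up to root-mean-square error $1/4$.

If its $m$ records are exactly i.i.d. for every population, then $m=O(n\sqrt{(\log n)/d})$. A blockwise smoothed bootstrap attains this bound when $\log n\le d\le n$ and $\delta$ is inverse polynomial in $n$. If the records are only within total variation distance $1/3$ of being independent, and $d$ exceeds a large multiple of $\log^3 n$, then $m=O(n\log^{3/2}n/\sqrt d)$.

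The last bound follows from a conflict between privacy and robustness. For $d$ in this range, every such generator has a population in which changing an $O(\log^{3/2}n/\sqrt d)$ fraction moves the law of a synthetic record by more than $1/2$ in total variation.

## 1. Introduction

Hospitals, statistical agencies and companies hold data that outside researchers would like to study. A differentially private synthetic dataset can be published once and then passed to any existing software. Most of that software assumes that its input is a random sample. Standard errors, significance tests and holdout estimates all rely on the rows being independent.

The *bootstrapping mechanism* of Anonymous (n.d.) comes close to meeting this assumption. It adds fictitious copies of every possible record to the data and then resamples. Proportions computed from its output fluctuate about as much as in a real sample, and a small subpopulation affects only a small share of the output. However, with $d$ binary attributes it adds at least $2^d$ fictitious records. Generators that fit a model avoid this cost, but their rows are dependent because they share the fitted model.

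We ask whether a private generator can have both advantages. There is reason to hope so. Privacy noise in the attribute means falls below the sampling error once $n$ is somewhat larger than $d$. For Gaussian populations, independent private records are known to be almost free at polynomial sample sizes (Zare Moayedi et al., 2026).

We show that without a model for the population the answer is no. Each independent synthetic record costs about $\sqrt d$ real records, even if $n=d^{100}$ and only the attribute means must be roughly correct. Our lower bounds apply to all $(\epsilon,\delta)$-DP generators with $\delta\le1/(100n)$ that preserve the means of every population as in Definition 2. For fixed $\epsilon$, the contributions are as follows.

1. When $d$ exceeds a large multiple of $\log^3n$, every such generator amplifies some change of the population by a factor $\Omega(\sqrt d/\log^{3/2}n)$.
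2. In the same range, some proportion in its output fluctuates by $\Omega(d^{1/4}/\log^{3/4}n)$ times $n^{-1/2}$. Hence even approximately independent records cost $\Omega(\sqrt d/\log^{3/2}n)$ real records each.
3. For exactly i.i.d. records, the optimal cost is $\Theta(1+\sqrt{d/\log n})$ when $n$ is large, $d\le n$ and $\delta$ is inverse polynomial. A blockwise version of the bootstrapping mechanism attains it.

## 2. Related Work

Sampling from a smoothed histogram was analyzed under pure DP by Wasserman and Zhou (2010) and under approximate DP by Anonymous (n.d.). Raskhodnikova et al. (2021) and Ghazi et al. (2023) study the cost of one private sample. Cheu and Nayak (2024) introduce private generation of $m$ i.i.d. samples and ask when it is cheaper than $m$ separate runs. The closest result to ours is that of Zare Moayedi et al. (2026). They generate $m$ exactly independent records from $\tilde O(m+d\sqrt m/\epsilon)$ Gaussian inputs and show that independence costs only logarithmic factors in that setting. Afzali et al. (2026) give private samplers for all learnable classes. These works require the output to be close to the population in total variation. We require only rough accuracy of the means, which permits unlimited dependent records, so the cost we find is due to independence alone. Asoodeh (2026) compares dependent and independent samplers in a local model, where the private input is an entire distribution.

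Awan and Cai (2020) prove that sampling from a fitted parametric model distorts the joint law of the data. Montoya Perez et al. (2024) observe inflated false positive rates for several private generators.

Our lower bounds use the correlation statistic of fingerprinting attacks (Bun et al., 2014; Dwork et al., 2015). Applied to means estimated with error $m^{-1/2}$, those attacks give bounds of order $\sqrt{md}/\epsilon$. We obtain $m\sqrt d$, up to logarithms, by following the statistic through a hierarchy of subpopulations. Privacy and robustness often help each other in parameter estimation (Dwork and Lei, 2009; Hopkins et al., 2023; Asi et al., 2023). Theorem 2 shows that they conflict when robustness is required of the synthetic distribution at every population.

## 3. Problem Statement

Let $\Sigma=\{-1,1\}^d$. A *population* is a distribution $P$ on $\Sigma$, and $\mu(P)\in[-1,1]^d$ is its mean. A *generator* $\mathcal M$ is a randomized algorithm that maps $D\in\Sigma^n$ to a distribution $\hat Q$ on $\Sigma$. This covers any generative model. If the algorithm publishes $m$ records, we take $\hat Q$ to be their empirical distribution. We write
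$$Q_P=\mathbb E[\hat Q],\qquad D\sim P^{\otimes n},$$
for the law of one synthetic record.

**Definition 1** (DP). *An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for every event $S$ and all datasets $D,D'$ that differ in one record.*

**Proposition 1** (Post-processing; Dwork and Roth, 2014). *A randomized function of the output of an $(\epsilon,\delta)$-DP algorithm is $(\epsilon,\delta)$-DP. In particular, so is one draw from $\hat Q$.*

**Definition 2** (Faithfulness). *A generator is faithful if $\|\mu(Q_P)-\mu(P)\|_2\le\sqrt d/4$ for every population $P$.*

As in Cheu and Nayak (2024), independence of the synthetic records refers to their joint law over both the sample $D$ and the coins of the generator. This is the law that governs repetitions of a study. Throughout, TV is total variation distance, logarithms are natural unless marked otherwise, and
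$$\Lambda=\log(en),\qquad \kappa=\frac1\Lambda\sqrt{\frac{d}{\epsilon+\Lambda}}.$$

## 4. Challenges of Releasing a Random Sample

Two simple generators illustrate the difficulty.

**Resampling is stable but expensive.** The bootstrapping mechanism with pseudocount $k$ has $Q_P=(1-\gamma)P+\gamma U$, where $U$ is uniform and $\gamma=k2^d/(n+k2^d)$. Hence $\mathrm{TV}(Q_P,Q_{P'})\le\mathrm{TV}(P,P')$. Moreover, every proportion $\hat Q(A)$ has variance at most $\frac1{4m}+\frac1{4n}$. But the mechanism is faithful only if $n\ge3k2^d$.

**Model fitting is cheap but unstable.** Estimate the means with the Gaussian mechanism, clip them to $[-1,1]$, and output the product distribution with those means. For fixed $\epsilon$, this is faithful once $n$ is a large multiple of $\sqrt{d\log(1/\delta)}$.

Now let $P$ give mass $t$ to $(1,\dots,1)$ and mass $1-t$ to $(-1,\dots,-1)$. Let $A$ be the set of records with a majority of positive attributes, and take $n$ large. As $t$ crosses a window of width about $d^{-1/2}$ around $1/2$, the value $\hat Q(A)$ moves from nearly $0$ to nearly $1$. A sampling error of $n^{-1/2}$ in $t$ therefore becomes an error of about $\sqrt{d/n}$, shared by all rows.

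A mixture of two product distributions repairs this example. But each cluster may itself consist of two clusters, and so on. A private generator cannot follow this hierarchy down to single individuals. The next section shows that it must be unstable wherever it stops.

## 5. The Price of Independence

We state the lower bounds first and then give the matching mechanism. The proofs are in the appendices.

### 5.1. Main Results

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\mathcal M$ be a faithful $(\epsilon,\delta)$-DP generator with $\delta\le1/(100n)$, and suppose that $\kappa\ge C$. Then there are populations $P,P'$ and a set $A\subseteq\Sigma$ such that*
$$\mathrm{TV}(P,P')\le C/\kappa,\qquad Q_P(A)\ge0.55,\qquad Q_{P'}(A)\le0.02.$$

The proof draws a population from a Gaussian branching random walk on a binary tree. Each node is a subpopulation with its own random signature. The rescaled correlations between a synthetic record and these signatures form an approximate flow on the tree. Faithfulness makes the flow at the root of order $\sqrt d$, and privacy makes it small at every leaf. The flow must therefore split many times, so one record carries the signatures of about $\sqrt d$ subpopulations, up to logarithms. Redrawing a small random fraction of the signatures then affects most synthetic records.

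For fixed $\epsilon$, it follows that a faithful private generator as stable as the bootstrapping mechanism needs $n\ge\exp(\Omega(d^{1/3}))$. The condition on $\delta$ is necessary up to its constant, since publishing one random input record is $(0,1/n)$-DP and has $Q_P=P$.

A generator that is sensitive to the population is also sensitive to sampling noise.

**Theorem 3.** *Under the assumptions of Theorem 2, there are a population $P$, a set $A$, and numbers $a$ and $\Delta\ge c\sqrt{\kappa/n}$ such that, for $D\sim P^{\otimes n}$,*
$$\Pr[\hat Q(A)\le a]\ge\tfrac12,\qquad \Pr[\hat Q(A)\ge a+\Delta]\ge\tfrac25 .$$
*Here $c>0$ is an absolute constant.*

Suppose that two curators sample this population independently and each publishes $m$ records, using independent coins. With probability at least $2/5$, their proportions of records in $A$ differ by at least $\Delta$. The usual two-sample $z$ statistic then has absolute value at least $\Delta\sqrt{2m}$, although the populations are identical and $A$ was fixed in advance. For $m=n$, this value is $\Omega(\sqrt\kappa)$.

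**Corollary 4.** *Under the assumptions of Theorem 2, suppose that $\mathcal M$ publishes $m$ records. Suppose also that, for every population, their joint law is within TV distance $1/3$ of a law with pairwise independent records. Then $m=O(n/\kappa)$.*

### 5.2. Connection to Block Sampling

The obvious way to obtain i.i.d. outputs is to compute each one from its own block of $n/m$ inputs. Then $Q_P$ is a polynomial of degree at most $n/m$ in $P$. We show that every generator with exactly i.i.d. outputs has this property. This removes one logarithm from the lower bound.

**Theorem 5.** *Let $\mathcal M$ be a faithful $(\epsilon,\delta)$-DP generator with $\delta\le1/(100n)$. If it publishes $m$ records that are exactly i.i.d. for every population, then, for an absolute constant $c>0$,*
$$\frac nm\ge\max\left\{1,\ c\sqrt{\frac d{\epsilon+\Lambda}}\right\}.$$

Thus, for fixed $\epsilon$, an exactly i.i.d. release of size $m=\Omega(n)$ requires $n\ge2^{\Omega(d)}$.

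### 5.3. A Matching Bootstrapping Mechanism

Given an integer pseudocount $k\ge1$, put $r=6k$ and $m=\lfloor n/r\rfloor$.

1. **Blocking.** Divide the first $rm$ records into $r$ groups of size $m$, and permute each group independently and uniformly. Block $i$ consists of the $i$th record of every group.
2. **Smoothing.** Add $k$ copies of $(1,\dots,1)$ and $k$ copies of $(-1,\dots,-1)$ to each block.
3. **Bootstrapping.** Produce one record per block. Copy each attribute from a uniformly random member of the smoothed block, chosen independently for each attribute.

Sampling attribute by attribute follows the product sampler of Raskhodnikova et al. (2021). Cheu and Nayak (2024) use shuffling for multi-sampling on small domains.

**Theorem 6.** *Fix $\epsilon>0$ and $b>1$. Let $n$ be sufficiently large in terms of $\epsilon$ and $b$, let $d\le n$, and let $n^{-b}\le\delta<1$. With $k=\lceil8\sqrt{(b+2)d/\log n}\rceil$, the mechanism is faithful and $(\epsilon,\delta)$-DP. Its records are exactly i.i.d. for every population, and*
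$$\mathrm{TV}(Q_P,Q_{P'})\le r\,\mathrm{TV}(P,P')\quad\text{for all }P,P'.$$

In this range, Theorem 5 is tight up to a constant. Theorem 2 and Corollary 4 are tight up to one factor of $\log n$. Table 1 summarizes the results.

*Table 1. Largest number of records that a faithful private generator can publish. Here $\epsilon$ and $b$ are fixed, $n$ is large, $n^{-b}\le\delta\le1/(100n)$, and $d$ lies between a large multiple of $\log^3n$ and $n$.*

| Requirement for every population | Achievable | Upper bound |
|---|---|---|
| No independence | unlimited | none |
| Within TV $1/3$ of independent | $\Omega(n\sqrt{\log n}/\sqrt d)$ | $O(n\log^{3/2}n/\sqrt d)$ |
| Exactly i.i.d. | $\Omega(n\sqrt{\log n}/\sqrt d)$ | $O(n\sqrt{\log n}/\sqrt d)$ |

## 6. Conclusion

In the regime of Table 1, a faithful private generator must spend about $\sqrt d$ real records on each independent synthetic record. Smoothing and resampling within blocks is optimal for exact independence and optimal up to a factor of $\log n$ for approximate independence. We do not know whether this factor can be removed.

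The lower bounds are worst case over populations, and we have not optimized their constants. The set $A$ depends on the generator and may be complicated, so the results do not rule out valid inference for a chosen workload. They also average over the coins of the generator. They do not address runs that share a random seed, as in replicable learning (Impagliazzo et al., 2022).

## References

M. Afzali, H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis, and V. Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.

Anonymous. Delving into bootstrapping for differential privacy. Manuscript submitted to ICML, n.d.

H. Asi, J. Ullman, and L. Zakynthinou. From robustness to privacy and back. In *ICML*, 2023.

S. Asoodeh. The role of dependence in locally private multi-sampling. arXiv:2612.00407, 2026.

J. Awan and Z. Cai. One step to efficient synthetic data. arXiv:2006.02397, 2020.

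M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*, 2016.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

A. Cheu and D. Nayak. Differentially private multi-sampling from distributions. arXiv:2412.10512, 2024.

C. Dwork and J. Lei. Differential privacy and robust statistics. In *STOC*, 2009.

C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4):211–407, 2014.

C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.

V. Feldman, A. McMillan, and K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. In *FOCS*, 2021.

B. Ghazi, X. Hu, R. Kumar, and P. Manurangsi. On differentially private sampling from Gaussian and product distributions. In *NeurIPS*, 2023.

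S. Hopkins, G. Kamath, M. Majid, and S. Narayanan. Robustness implies privacy in statistical estimation. In *STOC*, 2023.

R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In *STOC*, 2022.

I. Montoya Perez, P. Movahedi, V. Nieminen, A. Airola, and T. Pahikkala. Does differentially private synthetic data lead to synthetic discoveries? *Methods of Information in Medicine*, 2024.

S. Raskhodnikova, S. Sivakumar, A. Smith, and M. Swanberg. Differentially private sampling from distributions. In *NeurIPS*, 2021.

L. Wasserman and S. Zhou. A statistical framework for differential privacy. *Journal of the American Statistical Association*, 105(489):375–389, 2010.

R. Zare Moayedi, M. H. Yassaee, and J. B. Ebrahimi. Optimal private Gaussian multi-sampling. arXiv:2611.30146, 2026.

## A. Proof of Theorem 2

Put $h=\lceil\log_2(100n^2)\rceil$ and $s=\sqrt{h+\epsilon}$. Then $7\le h\le8\Lambda$ and $s^2\le8(\epsilon+\Lambda)$.

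We use two rooted trees, each with root $o$ and $2^h$ leaves. One is the complete binary tree of depth $h$. The other, needed in Appendix C, is the star, in which every leaf is a child of the root. A node is *inner* if it is neither the root nor a leaf. Assign the weights
$$\sigma_o=1,\qquad \sigma_u=\frac1{20\sqrt h}\ \text{ for inner }u,\qquad \sigma_\ell=\frac1{20}\ \text{ for leaves }\ell.$$
Give every node an independent vector $g_u\sim N(0,I_d)$. For a leaf $\ell$, define
$$v_\ell=\sum_{u\text{ on the path from }o\text{ to }\ell}\sigma_ug_u,\qquad x_\ell=\operatorname{sign}(v_\ell)\in\Sigma .$$
Let $P_g$ be the law of $x_\ell$ for a uniformly random leaf $\ell$.

Draw independent uniform leaves $I_1,\dots,I_n$, run the generator on $(x_{I_1},\dots,x_{I_n})$, and draw $Y$ from its output. Given $g$, the record $Y$ has law $Q_{P_g}$. For $y\in\Sigma$, define
$$\phi_y(u)=\frac{\langle y,g_u\rangle}{\sigma_u\sqrt d}.$$
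The next three lemmas show that $\phi_Y$ is large at the root, small at the leaves, and nearly conserved in between.

**Lemma 1.** *On either tree, if $\mathcal M$ is faithful and $d\ge10^6$, then $\Pr[\phi_Y(o)<\sqrt d/20]\le0.361$.*

*Proof.* Each $v_\ell$ equals $g_o$ plus an independent $N(0,\tau^2I_d)$ vector, where $\tau^2\le1/200$. Therefore
$$\mathbb E\langle\mu(P_g),g_o\rangle=\frac{d\sqrt{2/\pi}}{\sqrt{1+\tau^2}}\ge\mathbb E\|g_o\|_1-0.002d .$$
We have $\mathbb E[Y\mid g]=\mu(Q_{P_g})$. By faithfulness and Cauchy–Schwarz,
$$\bigl|\mathbb E\langle Y-\mu(P_g),g_o\rangle\bigr|\le\tfrac{\sqrt d}4\,\mathbb E\|g_o\|_2\le\tfrac d4 .$$
Thus the nonnegative variable $W=\|g_o\|_1-\langle Y,g_o\rangle$ has mean at most $0.252d$, and $\Pr[W>0.7d]\le0.36$. Chebyshev's inequality gives $\Pr[\|g_o\|_1<0.75d]\le160/d\le0.001$. Outside these two events, $\langle Y,g_o\rangle\ge d/20$. □

**Lemma 2.** *On either tree, if $\mathcal M$ is $(\epsilon,\delta)$-DP with $\delta\le1/(100n)$, then*
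$$\Pr[\phi_Y(\ell)>40s\text{ for some leaf }\ell]\le0.016 .$$

*Proof.* The indices $I_1,\dots,I_n$ are distinct except with probability $\binom n22^{-h}\le0.005$. Fix distinct indices and a leaf $\ell$.

Let $Y^\ell$ be the record obtained when $g_\ell$ is replaced by an independent copy in the construction of the dataset. This changes at most one input record, and it changes none if $\ell$ was not sampled. Since $Y^\ell$ is independent of $g_\ell$,
$$\Pr[\langle Y^\ell,g_\ell\rangle>2s\sqrt d]\le e^{-2s^2}.$$
Apply DP conditionally on all the Gaussian vectors, using Proposition 1, and then average. This gives
$$\Pr[\phi_Y(\ell)>40s]\le e^{\epsilon-2s^2}+\delta\,\mathbb 1[\ell\text{ was sampled}].$$
The sum over leaves is at most $(2e^{-2})^h+n\delta\le0.011$. □

A *cut* is a set of non-root nodes that meets every root-to-leaf path exactly once.

**Lemma 3.** *On the binary tree, with probability at least $0.998$, every cut $\Gamma$ satisfies*
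$$\phi_Y(o)\le\sum_{u\in\Gamma}\phi_Y(u)+80\sqrt h\,|\Gamma| .$$

*Proof.* Fix a cut of size $j\ge2$ and put
$$R_\Gamma=g_o-\sum_{u\in\Gamma}g_u/\sigma_u.$$
Every root-to-leaf path contains the root and exactly one node of $\Gamma$. Hence $\operatorname{Cov}(R_\Gamma,v_\ell)=I_d-I_d=0$ for every leaf $\ell$. The vectors are jointly Gaussian, so $R_\Gamma$ is independent of the whole family $(v_\ell)$. It is therefore independent of $Y$.

It follows that
$$\phi_Y(o)-\sum_{u\in\Gamma}\phi_Y(u)=\frac{\langle Y,R_\Gamma\rangle}{\sqrt d}$$
is a centered Gaussian with variance at most $1+400hj\le800hj$. It exceeds $80\sqrt h\,j$ with probability at most $e^{-4j}$.

A cut of size $j$ is the leaf set of a full binary subtree rooted at $o$. The number of such cuts is at most the $(j-1)$st Catalan number, which is at most $4^{j-1}$. Finally, $\sum_{j\ge2}4^{j-1}e^{-4j}<0.002$. □

*Proof of Theorem 2.* Use the binary tree and put $N=\lfloor\sqrt d/(4000s)\rfloor$. If $C$ is large enough, then $\kappa\ge C$ implies $N\ge8$ and $d\ge10^6$.

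**A record carries many signatures.** Say that $y$ *marks* an inner node $u$ if $\langle y,g_u\rangle>4\sqrt d$. Let $T(y)$ be the set of inner nodes $u$ such that $y$ marks $u$ and all its inner ancestors.

Consider the children of nodes in $\{o\}\cup T(y)$ that do not themselves lie in $T(y)$. They form a cut of size $|T(y)|+2$. Each is either a leaf or an unmarked inner node, and in the latter case $\phi_y(u)\le80\sqrt h\le80s$.

By Lemmas 1–3, with probability at least $1-0.361-0.016-0.002=0.621$,
$$\frac{\sqrt d}{20}\le\phi_Y(o)\le160\,s\,(|T(Y)|+2).$$
On this event, $|T(Y)|+2\ge5N/4\ge N+2$. Hence
$$\Pr[|T(Y)|\ge N]\ge0.621.\tag{1}$$

**Redrawing a few signatures.** Put $p=5/N$. For each inner node, draw $B_u\sim\mathrm{Bernoulli}(p)$ independently of everything else. If $B_u=1$, let $g'_u$ be a fresh standard Gaussian vector. At all other nodes, let $g'_u=g_u$. Set $P=P_g$ and $P'=P_{g'}$. A leaf changes only if one of its ancestors was redrawn, so
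$$\mathbb E\,\mathrm{TV}(P,P')\le ph.\tag{2}$$

Order the nodes breadth first. Let $A$ be the set of $y$ for which one of the first $N$ nodes of $T(y)$ has $B_u=1$. If $|T(y)|<N$, use all nodes of $T(y)$. Marks and $T(y)$ always refer to the original vectors $g$.

The variables $B_u$ are independent of $(g,Y)$. By (1),
$$\mathbb E\,Q_P(A)\ge0.621\bigl(1-(1-p)^N\bigr)\ge0.621(1-e^{-5})\ge0.61.\tag{3}$$

**The redrawn signatures disappear.** Draw $Y'\sim Q_{P'}$ with fresh randomness. Call an inner node $u$ *eligible* if its parent lies in $\{o\}\cup T(Y')$ and fewer than $N$ nodes of $T(Y')$ precede $u$. The parent of an eligible node is the root or one of the first $N-1$ nodes of $T(Y')$. Thus at most $2N$ nodes are eligible. If $Y'\in A$, then some eligible node $u$ has $B_u=1$ and is marked by $Y'$.

Fix $u$ and condition on $g'$, $Y'$ and $(g_w)_{w\ne u}$. This determines whether $u$ is eligible, because eligibility involves only the marks of earlier nodes.

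The vector $g'_u$ is standard Gaussian for either value of $B_u$, and the triples $(B_w,g_w,g'_w)$ are independent across nodes. So, under this conditioning, $B_u$ is still $\mathrm{Bernoulli}(p)$. Given also $B_u=1$, the vector $g_u$ is still standard Gaussian. Summing over $u$ gives
$$\mathbb E\,Q_{P'}(A)\le2N\,p\,\Pr[N(0,1)>4]\le0.0004.\tag{4}$$

**Fixing a realization.** By (2), (4) and Markov's inequality, the event
$$E=\{\mathrm{TV}(P,P')\le100ph\ \text{ and }\ Q_{P'}(A)\le0.02\}$$
has probability at least $0.97$. By (3), $\mathbb E[Q_P(A)\mathbb 1_E]\ge0.58$. Some realization in $E$ therefore has $Q_P(A)\ge0.55$. Finally,
$$100ph=500h/N=O(hs/\sqrt d)=O(1/\kappa).\qquad\square$$

## B. Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Take $P,P',A$ from Theorem 2. Write $\eta=\mathrm{TV}(P,P')$ and $F=\hat Q(A)$. Since
$$0.53\le Q_P(A)-Q_{P'}(A)\le\mathrm{TV}(P^{\otimes n},P'^{\otimes n})\le n\eta,$$
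we have $n\eta\ge1/2$.

There are distributions $R,R_0,R_1$ with $P'=(1-\eta)R+\eta R_0$ and $P=(1-\eta)R+\eta R_1$. Join the two populations by the path
$$P_\theta=(1-\eta)R+\eta\cos^2\!\theta\,R_0+\eta\sin^2\!\theta\,R_1,\qquad0\le\theta\le\pi/2.$$
By Cauchy–Schwarz, the affinity $\rho=\sum_x\sqrt{P_\theta(x)P_{\theta'}(x)}$ satisfies
$$\rho\ge1-\eta+\eta\cos(\theta-\theta')\ge1-\eta(\theta-\theta')^2/2.$$
Consequently,
$$\mathrm{TV}(P_\theta^{\otimes n},P_{\theta'}^{\otimes n})\le\sqrt{1-\rho^{2n}}\le\sqrt{n\eta}\,|\theta-\theta'| .$$

Let $J=\lceil16\sqrt{n\eta}\rceil\le18\sqrt{n\eta}$ and $\theta_j=j\pi/(2J)$. The laws of $F$ at consecutive points $\theta_j$ are within TV distance $1/10$.

Let $a_j$ be a median of $F$ under $P_{\theta_j}$. At $\theta_0$ we have $a_0/2\le\mathbb EF\le0.02$, so $a_0\le0.04$. At $\theta_J$ we have $0.55\le\mathbb EF\le(1+a_J)/2$, so $a_J\ge0.1$. Some $j$ therefore satisfies
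$$\Delta:=a_{j+1}-a_j\ge\frac{0.06}J\ge\frac1{300\sqrt{n\eta}}\ge\frac1{300}\sqrt{\frac\kappa{Cn}} .$$
Under $P_{\theta_j}$, we have $\Pr[F\le a_j]\ge1/2$ and $\Pr[F\ge a_{j+1}]\ge1/2-1/10$. □

*Proof of Corollary 4.* Take the population and set from Theorem 3. Under the nearby law with pairwise independent records,
$$\Pr[F\le a]\ge\tfrac16,\qquad\Pr[F\ge a+\Delta]\ge\tfrac1{15}.$$
If $F'$ is an independent copy of $F$ under this law, then
$$\operatorname{Var}F=\tfrac12\mathbb E(F-F')^2\ge\Delta^2/90.$$
Pairwise independence gives $\operatorname{Var}F\le1/(4m)$. Hence $m\le23/\Delta^2=O(n/\kappa)$. □

## C. Proof of Theorem 5

Put $r=\lfloor n/m\rfloor$. We first write $Q_P$ as a block sampler whose weights may be negative.

**Lemma 4.** *Under the assumptions of Theorem 5, $r\ge1$, and there is a function $K:\Sigma^r\times\Sigma\to\mathbb R$ such that*
$$Q_P(y)=\mathbb E_{X\sim P^{\otimes r}}K(X;y)\quad\text{for all }P,y,\qquad\sum_y|K(x;y)|\le(2e)^r\quad\text{for all }x .$$

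*Proof.* Fix $y$ and use affine coordinates on the simplex of populations. The probability of any output event is a polynomial in $P$ of degree at most $n$. This applies to $Q_P(y)$, the probability that the first record is $y$. It also applies to $Q_P(y)^m$, the probability that all records are $y$. Hence $Q_P(y)$ has degree at most $r$.

If $r=0$, then $Q_P$ does not depend on $P$. This contradicts faithfulness at two opposite point masses. So $r\ge1$.

Using $\sum_xP(x)=1$, write $Q_P(y)$ as a homogeneous polynomial of degree $r$. Let $K(\cdot\,;y)$ be the associated symmetric $r$-linear form, evaluated at point masses. This gives the first identity. The polarization formula reads
$$K(x_1,\dots,x_r;y)=\frac1{r!}\sum_{\emptyset\ne S\subseteq[r]}(-1)^{r-|S|}\,|S|^r\,Q_{P_S}(y),$$
where $P_S$ is the empirical distribution of $(x_i)_{i\in S}$. Each $Q_{P_S}$ is a probability distribution, so $\sum_y|K(x;y)|\le2^rr^r/r!\le(2e)^r$. □

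*Proof of Theorem 5.* Suppose that $r\le\sqrt d/(1600s)$. Since $r\ge1$, this implies $d\ge10^6$. Use the construction of Appendix A on the star. Let $G$ be the set of pairs $(g,y)$ such that $\phi_y(o)\ge\sqrt d/20$ and $\phi_y(\ell)\le40s$ for every leaf $\ell$. Lemmas 1 and 2 give $\Pr[(g,Y)\in G]>0.6$.

On the other hand, Lemma 4 gives
$$\Pr[(g,Y)\in G]\le2^{-hr}\sum_{\ell_1,\dots,\ell_r}\sum_y\mathbb E\Bigl[|K(x_{\ell_1},\dots,x_{\ell_r};y)|\,\mathbb 1[(g,y)\in G]\Bigr].\tag{5}$$
Fix $y$ and a tuple of leaves, and let $S$ be the set of its distinct entries. The vector $R_S=g_o-20\sum_{\ell\in S}g_\ell$ is uncorrelated with $v_\ell=g_o+g_\ell/20$ for every $\ell\in S$. It is therefore independent of $K(x_{\ell_1},\dots,x_{\ell_r};y)$.

If $(g,y)\in G$, then
$$\frac{\langle y,R_S\rangle}{\sqrt d}=\phi_y(o)-\sum_{\ell\in S}\phi_y(\ell)\ge\frac{\sqrt d}{20}-40sr\ge40sr .$$
The left side is a centered Gaussian with variance at most $401r$. Since $s^2\ge7$, it is at least $40sr$ with probability at most $\exp(-1600s^2r/802)\le e^{-13r}$.

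Thus the right side of (5) is at most $(2e)^re^{-13r}<0.6$, a contradiction. We conclude that $n/m\ge r>\sqrt d/(1600s)$. The theorem follows from $s^2\le8(\epsilon+\Lambda)$ and $r\ge1$. □

## D. Proof of Theorem 6

We use two published results.

- **Composition** (Bun and Steinke, 2016). For every $\delta_0\in(0,1)$, the composition of $d$ algorithms that are each $(\epsilon_1,0)$-DP is $\bigl(d\epsilon_1^2/2+\epsilon_1\sqrt{2d\log(1/\delta_0)},\ \delta_0\bigr)$-DP.
- **Shuffling** (Feldman et al., 2021). There is an absolute constant $C_1\ge1$ with the following property. Let $\mathcal R_1,\dots,\mathcal R_m$ be $(\epsilon_0,\delta_0)$-DP algorithms that each take one record, and let $\pi$ be a uniform permutation. If $\delta'\in(0,1)$ and $C_1\sqrt{e^{\epsilon_0}\log(4/\delta')/m}\le\epsilon\le1$, then $(\mathcal R_i(x_{\pi(i)}))_{i\le m}$ is $(\epsilon,\delta'+C_1m\delta_0)$-DP.

*Proof of Theorem 6.* If $D\sim P^{\otimes n}$, the blocks are independent and each has law $P^{\otimes r}$. The same randomized map is applied independently to every block. Hence the outputs are i.i.d., and
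$$\mathrm{TV}(Q_P,Q_{P'})\le\mathrm{TV}(P^{\otimes r},P'^{\otimes r})\le r\,\mathrm{TV}(P,P').$$
Also $\mu(Q_P)=\frac{6k}{8k}\mu(P)$, so the mechanism is faithful.

For privacy, we may assume $\epsilon\le1$. Consider two adjacent datasets. If the differing record is unused, the output laws are equal. Otherwise it belongs to one group, and we condition on the permutations of all other groups. The output then has the form $(\mathcal R_i(x_{\pi(i)}))_{i\le m}$. Here $x_1,\dots,x_m$ are the records of that group, and $\mathcal R_i$ runs Steps 2 and 3 with the other $r-1$ members of block $i$ fixed.

Each value of each attribute occurs at least $k$ times in a smoothed block. Changing one record therefore changes the probability of an output attribute by a factor of at most $1+1/k\le e^{1/k}$.

Put $\delta_0=\delta/(2C_1n)$. For large $n$, we have $\log(1/\delta_0)\le(b+2)\log n$. The choice of $k$ gives
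$$\frac d{2k^2}+\frac{\sqrt{2d\log(1/\delta_0)}}k\le\left(\frac1{128(b+2)}+\frac{\sqrt2}8\right)\log n\le\frac{\log n}4 .$$
By composition, each $\mathcal R_i$ is $(\frac14\log n,\delta_0)$-DP.

Since $d\le n$, we have $m\ge\sqrt n$ for large $n$. Hence $C_1\sqrt{n^{1/4}\log(8/\delta)/m}\le\epsilon$ once $n$ is large in terms of $\epsilon$ and $b$. The shuffling result with $\delta'=\delta/2$ shows that the conditioned mechanism is $(\epsilon,\delta)$-DP. Averaging over the other permutations preserves this guarantee. □
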